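# Ergodic Coverage from Straight Segments: A Short Proof of the End-to-End Bound for Learned Pushforward Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent covers a region ergodically when the share of time it spends in each part approaches a prescribed distribution. Aghazadeh, Malekzadeh, Ghasemi and Pishro-Nik build such trajectories by passing random radial sweeps through a map learned by conditional flow matching. Their main result bounds the coverage error after $K$ sweeps. Its proof compares the learned flow with an optimal transport flow, which is assumed to be regular. Rough targets need a second argument, and the link to the training loss needs a third. We replace all three with one deterministic inequality about a straight segment. Averaging it gives the end-to-end bound with a smaller constant, no regularity assumption on the target, and no mollification or topology residual. The proof uses only calculus and elementary probability.

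## 1 Introduction

In the *ergodic coverage* problem, a probability measure $f$ on $\mathbb R^2$ describes where a mobile agent is needed. One seeks a path $x(t)$ for which

$$\left|\frac1T\int_0^T\varphi(x(t))\,dt-\int\varphi\,df\right| \tag{1}$$

is small for test functions $\varphi$ and long horizons $T$. Aghazadeh et al. [1] take $x(t)=G(z(t))$, where $z(t)$ sweeps an annulus and $G$ is the time-one flow of a learned velocity field. Their analysis culminates in an end-to-end bound on (1) [1, Corollary 2], which is the theorem reproved here.

The standard way to bound the error of $G$ goes through a second flow [1, 2, 4, 7]. One introduces an ideal velocity field, ensures that its differential equation can be solved, identifies the laws of the solutions, and compares the two flows. The ideal field can be irregular even for simple targets. For this reason [1] assumes that it is Lipschitz. When that fails, the target is smoothed, a hole is cut in it, and the same assumption is made about the resulting surrogate.

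**Our approach: compare with a segment.** Each training pair $(z,x)$ already comes with a path from $z$ to $x$, namely the straight segment. The loss of the pair measures how badly this segment fails to solve the learned differential equation. It therefore bounds $\|G(z)-x\|$, one pair at a time. No ideal flow is needed, and the shape of the target plays no role.

**Contributions.**

1. We bound the approximation error directly by the training loss, for every coupling (Theorem 2).
2. We deduce the end-to-end bound of [1], including its non-smooth case and its sample complexity, under weaker hypotheses (Corollary 1). Appendices A–C contain the whole proof.
3. Separately, we replace the spectral constant in the variance estimate of [1] with an explicit rational function that is never larger (Proposition 1).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $G_\#\mu$ for the image of $\mu$ under $G$. The distance $W_p(\mu,\nu)$ is the infimum of $(\mathbb E\|a-a'\|^p)^{1/p}$ over couplings $a\sim\mu$, $a'\sim\nu$. The test function $\varphi$ is $L_\varphi$-Lipschitz and satisfies $|\varphi|\le B_\varphi$, where $B_\varphi>0$. The target $f$ is any probability measure with finite second moment.

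## 2 Problem Setup

### 2.1 The Latent Trajectory

Let $0<\delta<1$, and let $\pi_0$ be the uniform law on $D_\delta=\{z\in\mathbb R^2:\delta\le\|z\|\le1\}$. Draw independent uniform angles $\theta_1,\theta_2,\dots$. In cycle $k$ the latent agent follows

$$z_k(s)=r(s)(\cos\theta_k,\sin\theta_k),\qquad r(s)=\sqrt{\delta^2+(1-\delta^2)s},\qquad 0\le s\le1,$$

and then retraces this path. As in [1], time between cycles is not counted. The time average in (1) over $K$ cycles is thus

$$S_K=\frac1K\sum_{k=1}^KX_k,\qquad X_k=\int_0^1\varphi(G(z_k(s)))\,ds.$$

### 2.2 The Learned Map and Its Loss

Fix a Borel field $v:[0,1]\times\mathbb R^2\to\mathbb R^2$ that is $L_v$-Lipschitz in its second argument, with $s\mapsto v(s,0)$ integrable. Set $G(z)=y_1$, where $\dot y_s=v(s,y_s)$ and $y_0=z$.

For a pair $(z,x)$, put $\ell_s=(1-s)z+sx$. The conditional flow matching loss [10, 11, 13] of a coupling $\gamma$ of $\pi_0$ and $f$ is

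$$\mathcal L(\gamma)=\mathbb E_{(z,x)\sim\gamma}\int_0^1\|v(s,\ell_s)-(x-z)\|^2\,ds.$$

The results of [1] are phrased in terms of a velocity error. Let $\gamma^*$ be a coupling that minimizes $\mathbb E\|x-z\|^2$; one always exists [14, Theorem 4.1]. Define

$$v^*(s,y)=\mathbb E_{\gamma^*}[x-z\mid\ell_s=y],\qquad \varepsilon_v^2=\int_0^1\mathbb E_{\gamma^*}\|v(s,\ell_s)-v^*(s,\ell_s)\|^2\,ds.$$

Hypotheses (A1) and (A2) of [1] require that $v^*$ generate a flow carrying $\pi_0$ to $f$ and that it be globally Lipschitz. We assume neither.

The non-smooth case of [1] involves two more measures. The mollified target $f^\eta$ is the law of $x+\eta\xi$, where $x\sim f$ and $\xi$ is independent noise with $\|\xi\|\le1$. The surrogate $f^{\eta,\delta}$ is a probability measure equal to $f^\eta$ outside a disc of radius $c\delta$, which contains the hole and its collar. Write $\varepsilon_v^{\eta,\delta}$ for the velocity error with target $f^{\eta,\delta}$, and set

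$$\eta_{\rm reg}=W_2(f,f^\eta),\qquad \eta_{\rm top}=W_2(f^\eta,f^{\eta,\delta}).$$

We use $v^*$ and the surrogate only to recover the statements of [1] in their original form.

## 3 Theoretical Guarantees

### 3.1 Ergodic Convergence Rate

**Theorem 1 (Concentration over cycles).** *For any Borel map $G:D_\delta\to\mathbb R^2$, the $X_k$ are i.i.d. with mean $\mu_G=\int\varphi\circ G\,d\pi_0$. For every $\varepsilon>0$,*

$$\Pr(|S_K-\mu_G|>\varepsilon)\le2\exp\!\left(-\frac{K\varepsilon^2}{2B_\varphi^2}\right).$$

This is Hoeffding's inequality [9], used as in [1]. Appendix A includes its proof.

### 3.2 Approximation Error Bound

Put $\kappa=\big(\int_0^1e^{2L_vs}\,ds\big)^{1/2}$, so that $\kappa\le e^{L_v}$.

**Theorem 2 (Segment bound).**

*(a) For all $z,x\in\mathbb R^2$,*

$$\|G(z)-x\|^2\le\kappa^2\int_0^1\|v(s,\ell_s)-(x-z)\|^2\,ds. \tag{2}$$

*(b) For every coupling $\gamma$ of $\pi_0$ and $f$,*

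$$W_2^2(G_\#\pi_0,f)\le\mathbb E_\gamma\|G(z)-x\|^2\le\kappa^2\mathcal L(\gamma). \tag{3}$$

*(c) The optimal coupling has $\mathcal L(\gamma^*)=\varepsilon_v^2$. In particular, $W_2(G_\#\pi_0,f)\le e^{L_v}\varepsilon_v$.*

The proof (Appendix B) obtains (a) from an integrating factor and (b) by averaging. Part (c) holds because optimally matched segments do not collide. It gives [1, Theorem 3] without (A1) and (A2).

**Interpretation.** The loss already pays for any mismatch of topology. Suppose, for example, that $f$ splits its mass between two disjoint closed discs. No continuous map carries $\pi_0$ to $f$, so there is no Lipschitz ideal flow. Inequality (3) still holds, and shows that the loss is positive.

### 3.3 End-to-End Coverage Bound

**Corollary 1 (End-to-end bound).** *Let $0<\alpha<1$. With probability at least $1-\alpha$,*

$$\left|S_K-\int\varphi\,df\right|\le B_\varphi\sqrt{\frac{2\ln(2/\alpha)}K}+b, \tag{4}$$

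*where $b$ may be any of the following:*

*(i) $b=L_\varphi\,\kappa\sqrt{\mathcal L(\gamma)}$, for any coupling $\gamma$ of $\pi_0$ and $f$;*

*(ii) $b=L_\varphi\,e^{L_v}\varepsilon_v$;*

*(iii) $b=L_\varphi\,(e^{L_v}\varepsilon_v^{\eta,\delta}+\eta_{\rm reg}+\eta_{\rm top})$, where moreover $\eta_{\rm reg}\le\eta$ and $\eta_{\rm top}\le2c\delta$.*

*If $\varepsilon>b$ and $K\ge2B_\varphi^2\ln(2/\alpha)/(\varepsilon-b)^2$, the error is at most $\varepsilon$ with probability at least $1-\alpha$.*

The proof is in Appendix C. The first bound in [1, Corollary 2] is (ii) with the nonnegative term $L_\varphi\eta_{\rm top}$ added. Its non-smooth case is (iii). Since (ii) holds for every target, the surrogate is no longer necessary.

**Use with the training loss.** Part (i) applies to the coupling used in training. This includes mini-batch and entropic couplings, provided each batch plan has exactly uniform marginals. The Sinkhorn residual of [1] does not appear. At $L_v=3$, the value used for illustration there, the prefactor falls from $e^3\approx20.1$ to $\kappa\approx8.2$.

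### 3.4 Variance and Acceleration

Two further estimates of [1] play no part in the end-to-end bound. We treat them for completeness. Let $C_{D_\delta}$ be the Poincaré constant of the annulus, that is, the least $C$ such that $\operatorname{Var}_{\pi_0}h\le C\,\mathbb E_{\pi_0}\|\nabla h\|^2$ for all $h\in H^1(D_\delta)$.

**Proposition 1 (Explicit variance bound).** *If $G:D_\delta\to\mathbb R^2$ is $L$-Lipschitz, then $\operatorname{Var}X_k\le c_\delta L^2L_\varphi^2$, where*

$$c_\delta=\frac{4(1+\delta+\delta^2)^2+12\delta^2}{9(1+\delta)^2}-\frac{1+\delta^2}6=\frac5{18}+O(\delta^2).$$

*Moreover, $c_\delta\le C_{D_\delta}$ for every $\delta$.*

This implies the variance bound of [1, Theorem 2(a)], and lowers its limiting constant from about $0.295$ to $5/18\approx0.278$. The proof (Appendix D) solves no eigenvalue problem. That appendix also records the expansion of $C_{D_\delta}$ stated in [1] and the acceleration bound [1, Theorem 1].

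## 4 Comparison with Prior Proofs

| Proof | Auxiliary object | Main tools for the approximation term |
|---|---|---|
| [1], smooth case | Optimal transport flow | (A1), (A2), laws of the flow, Grönwall |
| [1], non-smooth case | Flow to a surrogate | The same, plus mollification and a collar construction |
| [2, Proposition 3], [7, Proposition 3.4] | Flow of the ideal field | Existence and laws of the flow, Grönwall |
| [4, Theorem 1] | Flow of the ideal field | Differentiable flows, their laws, Alekseev–Gröbner, Grönwall |
| [6], for $W_1$ | Backward transport equation | Duality, integration by parts, a gradient estimate |
| This paper | One segment | Grönwall, written out in Appendix B |

When (A1) and (A2) hold, the trajectories of $v^*$ are the optimal segments, and our differential inequality coincides with that of [1]. The saving comes from stating it for two arbitrary points. Nothing then has to be assumed or proved about an ideal flow, and one calculation handles smooth targets, rough targets and the training loss.

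## 5 Related Work

**Error bounds for flow matching.** The closest earlier estimates are those of Albergo and Vanden-Eijnden [2] and of Benton, Deligiannidis and Doucet [4]. The latter already has the factor $e^{L_v}$. Bansal et al. [3] relate discretization error to straightness, Gao and Jiao [7] use a one-sided Lipschitz bound, and Chen, Katsoulakis and Zhang [6] allow singular measures through a dual argument. These works measure error against a conditional mean velocity, as is appropriate for independently drawn pairs. Under optimal pairing the conditioning is trivial, which permits the shortcut taken here.

**Classical ingredients.** Bounding the distance from a curve to a true solution by the curve's defect is the "fundamental lemma" of numerical ODE theory [8, §I.10]. Inequality (2) is its application to a segment. The non-collision of optimal segments underlies McCann's displacement interpolation [12]. Its meaning for flow matching appears in [11] and, under (A2), in [1, Appendix E]. Our proof of Hoeffding's inequality is the textbook one [5, Chapter 2].

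## 6 Conclusion

The end-to-end coverage bound follows from concentration for independent cycles and one inequality for a segment. The only regularity it needs is Lipschitz continuity of the learned field and of the test function.

**Limitations and future work.** As in [1], $G$ is the exact flow and $L_v$ must be a true upper bound. The loss in (3) is a population loss, so using a logged value requires a generalization estimate. For couplings far from optimal, $\mathcal L(\gamma)$ can have a large irreducible part, and the bounds of [2, 4] may then be better than (3).

## Appendix A. Proof of Theorem 1 (Concentration over Cycles)

**Step 1: The mean.** If $s$ is uniform on $[0,1]$, then $r(s)^2$ is uniform on $[\delta^2,1]$. The area element is $\frac12\,d(r^2)\,d\theta$, so $z_k(s)$ has law $\pi_0$ and $\mathbb EX_k=\mu_G$. Each $X_k$ is the same function of its own angle, so the $X_k$ are i.i.d.

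**Step 2: The tail.** Let $\psi(t)=\ln\mathbb Ee^{t(X_1-\mu_G)}$, so that $\psi(0)=\psi'(0)=0$. The value $\psi''(t)$ is the variance of $X_1$ under the law reweighted by $e^{tX_1}$. It is at most $B_\varphi^2$ because $|X_1|\le B_\varphi$. Hence $\psi(t)\le t^2B_\varphi^2/2$, and Markov's inequality gives

$$\Pr\big(\pm(S_K-\mu_G)>\varepsilon\big)\le\exp\big(-Kt\varepsilon+Kt^2B_\varphi^2/2\big)\qquad(t>0).$$

Take $t=\varepsilon/B_\varphi^2$ and add the two tails. ∎

## Appendix B. Proof of Theorem 2 (Segment Bound)

**Step 1: One segment.** Let $y_s$ be the learned trajectory from $z$. Put $d(s)=\|y_s-\ell_s\|$ and $\rho(s)=\|v(s,\ell_s)-(x-z)\|$. The function $d$ is absolutely continuous, $d(0)=0$, and almost everywhere

$$d'(s)\le\|v(s,y_s)-(x-z)\|\le L_v\,d(s)+\rho(s).$$

Thus $(e^{-L_vs}d)'\le e^{-L_vs}\rho$. Integrating and applying Cauchy–Schwarz,

$$\|G(z)-x\|=d(1)\le\int_0^1e^{L_v(1-s)}\rho(s)\,ds\le\kappa\Big(\int_0^1\rho(s)^2\,ds\Big)^{1/2}.$$

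This is (a). Averaging (2) over $\gamma$ gives (b), since $(G(z),x)$ couples $G_\#\pi_0$ with $f$.

**Step 2: Identifying $\varepsilon_v$.** Any two pairs $(z,x)$ and $(z',x')$ in the support of $\gamma^*$ satisfy $\langle z-z',x-x'\rangle\ge0$. Indeed, exchanging their endpoints changes the cost by $2\langle z-z',x-x'\rangle$. If this were negative, exchanging endpoints between equal small masses near the two pairs would keep the marginals and lower the cost. Consequently their segments satisfy

$$\|\ell_s-\ell_s'\|^2\ge(1-s)^2\|z-z'\|^2+s^2\|x-x'\|^2.$$

For $0<s<1$, the pair $(z,x)$ is therefore a Lipschitz function of $\ell_s$ on the support. Hence $v^*(s,\ell_s)=x-z$ almost surely, and $\varepsilon_v^2=\mathcal L(\gamma^*)$. ∎

## Appendix C. Proof of Corollary 1 (End-to-End Bound)

**Step 1: The bound.** Any two random points $a,a'$ satisfy

$$|\mathbb E\varphi(a)-\mathbb E\varphi(a')|\le L_\varphi\,\mathbb E\|a-a'\|\le L_\varphi\big(\mathbb E\|a-a'\|^2\big)^{1/2}. \tag{5}$$

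Take $(a,a')=(G(z),x)$ with $(z,x)\sim\gamma$. By (3),

$$\Big|\mu_G-\int\varphi\,df\Big|\le L_\varphi\kappa\sqrt{\mathcal L(\gamma)}.$$

By Theorem 1, $|S_K-\mu_G|\le B_\varphi\sqrt{2\ln(2/\alpha)/K}$ with probability at least $1-\alpha$. Adding the two estimates proves (i). Choosing $\gamma=\gamma^*$ gives (ii).

**Step 2: The surrogate form.** Apply (ii) with target $f^{\eta,\delta}$. By (5), passing to $f^\eta$ and then to $f$ changes the integral of $\varphi$ by at most $L_\varphi(\eta_{\rm top}+\eta_{\rm reg})$. The coupling $(x,x+\eta\xi)$ shows that $\eta_{\rm reg}\le\eta$. To couple $f^\eta$ with $f^{\eta,\delta}$, leave the mass outside the disc in place and match the equal masses inside it arbitrarily. No point moves more than $2c\delta$, which proves (iii).

In each case, the stated condition on $K$ makes the first term of (4) at most $\varepsilon-b$. ∎

Taking the infimum over couplings in the first inequality of (5) also gives

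$$\Big|S_K-\int\varphi\,df\Big|\le|S_K-\mu_G|+L_\varphi W_1(G_\#\pi_0,f)$$

for any Borel $G$. This is the decomposition in [1, Theorem 2(c)].

## Appendix D. Proof of Proposition 1 (Explicit Variance Bound)

Let $(R,\Theta)$ be the polar coordinates of a point with law $\pi_0$. They are independent, and $R$ has density $2r/(1-\delta^2)$ on $[\delta,1]$. For a Lipschitz function $h$ on $D_\delta$, put $F_h(\theta)=\mathbb Eh(R,\theta)$.

**Step 1: Along a ray.** Set

$$m=\mathbb ER=\frac{2(1+\delta+\delta^2)}{3(1+\delta)},\qquad g(r)=mr+\frac{m-2/3}{r}-\frac{r^2}3.$$

Then $-(rg')'+g/r=r$ and $g'(\delta)=g'(1)=0$. Also $\mathbb Eg(R)=c_\delta$, because $\mathbb ER^{-1}=2/(1+\delta)$ and $\mathbb ER^2=(1+\delta^2)/2$. For Lipschitz $q$, integration by parts gives

$$\mathbb Eq(R)=\mathbb E\big[g'(R)q'(R)+g(R)q(R)/R^2\big].$$

The right side is an inner product. Taking $q=g$ shows that $g$ has squared norm $c_\delta>0$. By Cauchy–Schwarz,

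$$(\mathbb Eq(R))^2\le c_\delta\,\mathbb E\big[q'(R)^2+q(R)^2/R^2\big]. \tag{6}$$

**Step 2: Around a circle.** Put $u(r,\theta)=h(r,\theta)-\mathbb Eh(r,\Theta)$. On almost every circle, centering gives $\mathbb E_\Theta(\partial_ru)^2\le\mathbb E_\Theta(\partial_rh)^2$. Parseval's identity gives Wirtinger's inequality $\mathbb E_\Theta u^2\le\mathbb E_\Theta(\partial_\theta h)^2$. Apply (6) to $q=u(\cdot,\theta)$ and average over $\theta$:

$$\operatorname{Var}F_h(\Theta)\le c_\delta\,\mathbb E\big[(\partial_rh)^2+(\partial_\theta h)^2/R^2\big]=c_\delta\,\mathbb E\|\nabla h\|^2.$$

For $h=\varphi\circ G$ we have $X_k=F_h(\theta_k)$ and $\|\nabla h\|\le LL_\varphi$ almost everywhere. This proves the variance bound.

**Step 3: Comparing constants.** For $h=g(r)\cos\theta$ we have $F_h=c_\delta\cos\theta$ and $\mathbb E\|\nabla h\|^2=c_\delta/2$. Conditioning does not increase variance, so

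$$c_\delta^2/2=\operatorname{Var}F_h(\Theta)\le\operatorname{Var}h\le C_{D_\delta}\,c_\delta/2.$$

Hence $c_\delta\le C_{D_\delta}$. ∎

The two remarks below follow the arguments of [1]. Nothing above depends on them.

**Remark (size of the Poincaré constant).** Write $1/C_{D_\delta}=k^2$ for the first nonzero Neumann eigenvalue, and separate variables. The Rayleigh quotient increases with the angular frequency. The derivative of a nonconstant radial eigenfunction is a frequency-one trial profile with the same quotient. Hence

$$k^2=\min_q\frac{\mathbb E[q'(R)^2+q(R)^2/R^2]}{\mathbb E\,q(R)^2}.$$

The bound $R\le1$ and the trial profile $q(r)=r$ give $1\le k\le2$. In terms of Bessel functions, the boundary conditions read $J_1'(k)Y_1'(k\delta)=Y_1'(k)J_1'(k\delta)$. Since $Y_1'(t)\sim2/(\pi t^2)$ as $t\to0$, we get $J_1'(k)=O(\delta^2)$. The only zero of $J_1'$ in $[1,2]$ is the simple zero $j'_{1,1}\approx1.8412$. Therefore $C_{D_\delta}=(j'_{1,1})^{-2}+O(\delta^2)$.

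**Remark (acceleration).** Let $G$ be $C^2$ near a compact set containing a piecewise $C^2$ path $z(t)$. Suppose that $\|J_G\|_{\rm op}\le L$ and $\sum_i\|\nabla^2G_i\|_{\rm op}^2\le M_H^2$ on that set. On each smooth piece, the chain rule shows that $x=G(z)$ satisfies $\|\ddot x\|\le L\|\ddot z\|+M_H\|\dot z\|^2$. Taking $L^2$ norms over these pieces gives [1, Theorem 1]:

$$\Big(\int\|\ddot x\|^2\Big)^{1/2}\le L\Big(\int\|\ddot z\|^2\Big)^{1/2}+M_H\Big(\int\|\dot z\|^4\Big)^{1/2}.$$
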